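# Following metastable states in spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract:** A spherical mixed $p$-spin glass (finite mixture, no field) is equilibrated at a temperature $T'$ not below the static transition, and then evolves by Langevin dynamics at other temperatures. Franz and Parisi conjectured that it relaxes to the primary minimum of their two-temperature potential. We prove this for a quench to zero temperature whenever the minimum is replicon stable, that is, for $T'$ below an explicit temperature $T_{SF}$. For $T'\ge T_{SF}$ the radial reaction tends instead, in time average, to its marginal value. For slow heating or cooling at positive temperature, with the thermodynamic limit taken first, we prove that the dynamics follows the minimum as long as it is non-degenerate, replicon stable and internally ergodic. In the pure model this covers every positive temperature below the spinodal of the state. For sudden jumps to positive temperature we prove the conjecture in two partial regimes, and we give a mixture for which it fails.

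## 1. Introduction

A glass that is heated or cooled is expected to stay in the metastable state in which it was prepared, until that state loses its stability. In mean field theory this expectation is made quantitative by the potential of Franz and Parisi [1]: the free energy at temperature $T$ at fixed overlap with a reference configuration drawn at temperature $T'$. They observed that a relaxation without aging, started from the reference configuration, can only end at a stationary point of the potential. Supported by a numerical integration, they conjectured that it ends at the *primary* minimum, the one of largest overlap.

This prescription, now called state following, was developed in [2–5]. Folena, Franz and Ricci-Tersenghi [6] compared it with numerical solutions at $T=0$. They found fast relaxation to the predicted state for $T'$ below a temperature $T_{SF}$, and marginal behaviour above it. In these works the long-time behaviour is postulated or observed numerically.

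On the rigorous side, the dynamical equations were derived in [7] for random initial conditions, and by Dembo and Subag [8] for Gibbs initial conditions at constant bath temperature. Their long-time behaviour is known at high temperature [9] and in the stationary case $T=T'$ [8]. For a random start, Sellke [10] identified the low-temperature limit of the energy in pure models, and Huang and Sellke [11] showed that stable minima are not found. To our knowledge, convergence to a followed state at $T\neq T'$ has not been proved for any model with interactions of degree three or more.

We prove the following for finite mixtures and $T'\ge T_S$, where $T_S$ is the static transition temperature.

* **Quench to zero temperature** (Theorems 1 and 2). For $T'<T_{SF}$ the conjecture holds, and it gives the energy of the inherent structure. For $T'\ge T_{SF}$ the flow is marginal in time average. Whenever the potential has a stationary point at positive overlap, the flow remembers its initial condition forever.
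* **Slow heating and cooling** (Theorem 3). The dynamics follows the initial state reversibly as long as three explicit stability conditions hold.
* **Sudden jumps to $T>0$** (Theorems 1 and 3, Section 5.4). The conjecture holds for $T'<T_{SF}$ and $T$ below an explicit bound, and also for small jumps from a non-degenerate state. It fails for some mixtures, even though the minimum is replicon stable.

The proofs rest on three ideas. The overlap with the initial condition obeys a maximum principle, which is exact at $T=0$. Dividing by this overlap turns the response into the Green function of a random walk running backward in time, and replicon stability says that the long jumps of this walk are subcritical. Finally, a slow protocol can be closed into a cycle, and the second law then excludes avalanches without any computation of barriers.

Section 2 defines the model and gives the dynamical equations. Section 3 develops the method, and Section 4 collects properties of the potential. The theorems are stated and proved in Section 5.

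## 2. The Model

Let $f$ be a polynomial of degree at least three, with non-negative coefficients and $f(0)=f'(0)=0$. Let $H$ be the centered Gaussian function on $\mathbb R^N$ with $\mathbb E H(\sigma)H(\sigma')=Nf(\sigma\cdot\sigma'/N)$. Spins live on the sphere $|\sigma|^2=N$. We write $\beta=1/T$, $\beta'=1/T'$ and $\gamma=\sqrt{f''(1)}$.

### 2.1 Statics

Throughout the paper
$$0<\beta'\le\beta_S:=\sup\{\beta:\ \beta^2f(q)+q+\log(1-q)\le0\ \text{ on }[0,1)\}.$$
Let $q_*$ be the largest root in $[0,1)$ of $\beta'^2(1-q)f'(q)=q$. It is positive above the dynamical threshold $\beta_D$.

The potential of [1] is
$$V=-\frac1{2\beta}\Big\{2\beta\beta'f(c)-\beta^2f(r)+\log(1-r)+\frac{r-c^2}{1-r}\Big\}.$$
Here $c$ is the overlap with the reference configuration, and the self-overlap $r$ is fixed by $\partial_rV=0$. The stationary points with $c>0$ solve
$$1-r=T\chi(c),\qquad r=c^2+\chi(c)^2f'(r),\qquad\text{where }\ \chi(c)=\frac{c}{\beta'f'(c)}.\tag{1}$$
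The function $\chi$ is decreasing. At $T=0$, equations (1) give $r=1$ and describe the critical points of
$$U(c)=-\beta'f(c)-\sqrt{f'(1)(1-c^2)}.$$

A *state* is a solution of (1) with $0<c<1$ and $0\le r\le1$. The *primary* state is the one with the largest $c$. The overlap of a state is a zero of
$$\Psi_T(c)=1-c^2-T\chi(c)-\chi(c)^2f'\big(1-T\chi(c)\big).$$
Its energy is
$$e=-\beta'f(c)-\chi(c)\,\frac{f(1)-f(r)}{1-r},\tag{2}$$
where the quotient means $f'(1)$ if $r=1$. A state at $T>0$ is *regular* if

* (S1) $\Psi_T'(c)<0$;
* (S2) $\chi(c)^2f''(r)<1$;
* (S3) $\beta^2(1-r)(1-q)\,[f'(q)-f'(r)]<q-r$ for all $q\in(r,1)$.

Condition (S2) is replicon stability. Given (S2), condition (S1) says that the state is a non-degenerate minimum of $V$ (Section 4). Condition (S3) says that no dynamical transition has occurred inside the state.

### 2.2 Dynamical equations

Draw $x=\sigma(0)$ from the Gibbs measure proportional to $e^{-\beta'H}$. Given a bounded Lipschitz *protocol* $T(t)\ge0$, let
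$$d\sigma=-[\nabla H(\sigma)+\mu_N\sigma]\,dt+\sqrt{2T(t)}\,P_\sigma\,dB,\qquad \mu_N=\tfrac{N-1}{N}\,T(t)-\tfrac1N\,\sigma\cdot\nabla H(\sigma),\tag{3}$$
where $P_\sigma$ is the tangent projection. Constants $K$ depend only on $f$, $\beta'$ and $\sup T$, unless stated otherwise.

**Proposition 1.** *At fixed times, $\sigma(t)\cdot\sigma(u)/N$, $H(\sigma(t))/N$ and $\mu_N$ converge in probability to limits $C(t,u)\ge0$, $E(t)$ and $\mu(t)$. Put $c(t)=C(t,0)$. There is a function $R>0$ with $R(u,u)=1$ such that, for $u\le t$,*
$$\partial_tR(t,u)=-\mu(t)R(t,u)+\int_u^tf''(C(t,v))R(t,v)R(v,u)\,dv,\tag{4}$$
$$\dot c(t)=-\mu(t)c(t)+\int_0^tf''(C(t,v))R(t,v)c(v)\,dv+\beta'f'(c(t)),\tag{5}$$
$$C(t,u)=c(t)c(u)+\int_0^t\!\!\int_0^uR(t,v)R(u,w)f'(C(v,w))\,dw\,dv+2\int_0^uT(v)R(t,v)R(u,v)\,dv,\tag{6}$$
$$\mu(t)=T(t)+\beta'c(t)f'(c(t))+\int_0^t\big[f'(C)+Cf''(C)\big](t,v)\,R(t,v)\,dv,\tag{7}$$
$$E(t)=-\beta'f(c(t))-\int_0^tf'(C(t,v))R(t,v)\,dv.\tag{8}$$
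*Moreover $\mu,|E|\le K$, and $C$ is $\frac12$-Hölder with constant $K$. On bounded time intervals, all these functions depend continuously on the protocol in the uniform norm.*

These are the equations of [1, 3, 8]. We include a derivation because we need time-dependent temperatures.

*Proof.* **Planting.** We use the standard planted law (see [4, 12]). Under it, $x$ is uniform and $H(\sigma)=H_0(\sigma)-N\beta'f(\sigma\cdot x/N)$, where $H_0$ is an independent copy of the original Hamiltonian. Given $H$, the point $x$ is still a Gibbs sample.

The original law has density $\mathbb EZ/Z$ with respect to the planted one, where $Z$ is the partition function. Since $\beta'\le\beta_S$, we have $N^{-1}\log(Z/\mathbb EZ)\to0$ in probability [13, 14]. Events of exponentially small planted probability therefore have vanishing original probability. From now on we use the planted law, and by rotation we take $x=(1,\dots,1)$.

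**Discretization.** On the ball of radius $2\sqrt N$, the suprema of $|H|/N$, $|\nabla H|/\sqrt N$ and $\|\nabla^2H\|$ have bounded moments, and they are at most $K$ outside an exponentially small event. This is the usual bound on norms of Gaussian tensors (see [15, Prop. 1.6]). On this good event the drift in (3) is uniformly Lipschitz in the ball.

Let $y_k$ be the Euler scheme for (3) with step $h$ and noise $w_k=\int_{kh}^{(k+1)h}\sqrt{2T}\,dB$. The omitted radial noise has quadratic variation $O(1)$. On a fixed time interval, Grönwall's inequality gives $|y_k-\sigma(kh)|=O(\sqrt{hN})$ outside an exponentially small event.

On the good event, the normalized observables of the scheme are $O(N^{-1/2})$-Lipschitz functions of the Gaussian inputs. They therefore concentrate exponentially, and their limits transfer to the original law. The bounds on the drift also give the stated bounds, and Grönwall's inequality gives continuity in the protocol.

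**State evolution.** We use the following theorem ([16]; with auxiliary noise, [15, Prop. 2.2 and Thm. 2]). Suppose each $y_k$ is a deterministic linear combination of $x,z_0,\dots,z_{k-1}$ and independent Gaussian vectors, where
$$z_k=-\nabla H_0(y_k)-\sum_{j<k}f''(C_{kj})\frac{\partial y_k}{\partial z_j}\,y_j,\qquad C_{kj}=\lim_N\frac{y_k\cdot y_j}N .$$
Then normalized inner products converge as if the $z_k$ had centered Gaussian coordinates with covariance $f'(C_{kj})$, independent of the other vectors.

By induction, the random scalar coefficients of the Euler scheme converge and can be replaced by their limits. The theorem then gives
$$y_k=c_kx+\sum_{j<k}R_{kj}(hz_j+w_j),$$
where $R_{kj}$ and $c_k$ solve the Euler versions of (4) and (5). For small $h$ they are non-negative, by induction, and so is $C_{kj}$. Taking inner products gives the discrete forms of (6) and (7).

For (8), write $H_0(y)=\int_0^1y\cdot\nabla H_0(\lambda y)\,d\lambda$ and apply the theorem with the extra iterate $\lambda y_k$. Then use $\int_0^1[f'(\lambda C)+\lambda Cf''(\lambda C)]\,d\lambda=f'(C)$.

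As $h\to0$, the discrete $C$, $\mu$ and $E$ converge uniformly by the Euler estimate, and $R$ converges by Grönwall's inequality. Finally, (4) gives $R(t,u)\ge e^{-\int_u^t\mu}>0$. ∎

The same representation gives, for $a\le b\le t$,
$$\frac1N\,\sigma(t)\cdot\int_a^b\sqrt{2T}\,P_\sigma\,dB\ \longrightarrow\ 2\int_a^bT(u)R(t,u)\,du.\tag{9}$$
Variation of constants in (5) gives
$$c(t)=R(t,0)+\beta'\int_0^tR(t,u)f'(c(u))\,du.\tag{10}$$
Let $\varsigma$ be the semicircle law on $[-2\gamma,2\gamma]$. The function $G(\tau)=\int e^{\lambda\tau}\varsigma(d\lambda)$ solves $\dot G=\gamma^2\,G*G$. Since $f''(C)\le\gamma^2$, Picard iteration in (4) yields
$$R(t,u)\le e^{-\int_u^t\mu}\,G(t-u)\le e^{-\int_u^t(\mu-2\gamma)}.\tag{11}$$

## 3. The Method

From now on a protocol is either strictly positive or identically zero.

### 3.1 Dissipation

Entropy production bounds the violation of the fluctuation-dissipation relation. This idea is due to Cugliandolo, Dean and Kurchan [17].

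**Lemma 2.** *There is a measure $\mathcal D$ on the time axis such that, with $\nu=\mu-T$ and for $a\le b\le t$,*
$$\Big|C(t,b)-C(t,a)-\int_a^bT(u)R(t,u)\,du\Big|+|\nu(b)-\nu(a)|\le K\sqrt{(b-a)\,\mathcal D[a,b]}.\tag{12}$$
*If $T\ge0$ is constant, the total mass of $\mathcal D$ is at most $K|T-T'|$. If the protocol is defined on $[0,t_*]$ and $T(0)=T(t_*)=T'$, then*
$$\int\beta\,d\mathcal D\le\int_0^{t_*}\dot\beta(t)E(t)\,dt.\tag{13}$$

*Proof.* Gradients in this proof are taken on the sphere. Given $H$, let $\varrho_u$ be the density of $\sigma(u)$, and put $v_u=-\nabla H-T\nabla\log\varrho_u$. Then $\partial_u\varrho=-\operatorname{div}(\varrho v)$. For $T>0$,
$$\frac d{du}\int\varrho\,(\beta H+\log\varrho)=\dot\beta\int\varrho H-\beta\int\varrho|v|^2.\tag{14}$$
Let $\mathcal D$ be a subsequential limit of the measures $N^{-1}\mathbb E|v_u(\sigma(u))|^2du$.

At constant $T>0$, the total decrease of the functional in (14) is at most the relative entropy of the two Gibbs measures. This is at most $|\beta-\beta'|(\max H-\min H)$. At $T=0$ we use $dH/du=-|v|^2$ instead. This proves the mass bound. At $\beta=\beta'$ the functional is minimized by $\varrho_0$, which proves (13).

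Let $\varphi_u(\sigma)=\mathbb E[\sigma(t)\mid\sigma(u)=\sigma,H]$ and $X(u)=\sigma(u)-\frac12\int_0^u\sqrt{2T}P_\sigma\,dB$. Let $\mathcal L=T\Delta-\nabla H\cdot\nabla$ be the generator. Since $\varphi_u(\sigma(u))$ is a martingale, Itô's formula and an integration by parts give
$$\mathbb E\,\sigma(t)\cdot[X(b)-X(a)]=\int_a^b\mathbb E\sum_i\big(\varphi_{u,i}\,\mathcal L\sigma_i+T\,\nabla\varphi_{u,i}\cdot\nabla\sigma_i\big)\,du=\int_a^b\mathbb E\,\varphi_u\cdot v_u\,du .$$
Now $|\varphi_u|\le\sqrt N$, so Cauchy–Schwarz and (9) bound the first term of (12).

For the second term, let $\nu_N(\sigma)=\mu_N-\frac{N-1}NT$. Then $\frac d{du}\mathbb E\nu_N=\mathbb E\,\nabla\nu_N\cdot v_u$ and $\mathbb E\sup|\nabla\nu_N|^2\le K/N$. Cauchy–Schwarz again gives the bound. ∎

### 3.2 A maximum principle for the overlap

**Lemma 3.** *Let $T\ge0$ be constant, and let $m\in(0,1)$ satisfy $1-m^2\ge T\chi(m)+f'(1)\chi(m)^2$. Then $c(t)>m$ for all $t$.*

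*Proof.* Substituting (7) in (5) gives
$$\dot c=\beta'f'(c)(1-c^2)-Tc-c\int_0^tf'(C)R\,dv+\int_0^tf''(C)R\,\big[c(v)-c(t)C\big]\,dv,$$
where $C$ and $R$ are evaluated at $(t,v)$.

Suppose $t$ is the first time at which $c(t)=m$, so that $\dot c(t)\le0$. For $v\le t$ we have $c(v)\ge m\ge mC(t,v)$, so the last integral is non-negative. By (10), $m>\beta'f'(m)\int_0^tR\,dv$, that is, $\int_0^tR\,dv<\chi(m)$. Hence
$$\dot c(t)>\frac m{\chi(m)}\Big[1-m^2-T\chi(m)-f'(1)\chi(m)^2\Big]\ge0,$$
a contradiction. ∎

### 3.3 The backward walk

**Lemma 4.** *Suppose that on $[0,t_*]$ we have $c\ge m>0$ and*
$$\chi(c(t))\,\chi(c(u))\,f''(C(t,u))\le\kappa<1\qquad\text{whenever }t-u\ge\ell_0.$$
*Then $R\le1/m$ there, and for $\ell\le t\le t_*$,*
$$R(t,0)+\int_0^{t-\ell}R(t,u)\,du\le\omega(\ell).\tag{15}$$
*Here $\omega(\ell)\to0$ as $\ell\to\infty$, and $\omega$ depends only on $f,\beta',m,\kappa,\ell_0$.*

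*Proof.* Put
$$\rho(t,u)=\frac{R(t,u)c(u)}{c(t)},\qquad g(t)=\frac1{\chi(c(t))},\qquad J(t,u)=f''(C(t,u))\,\rho(t,u),$$
with $\rho(t,u)=0$ for $t<u$. Equations (4) and (5) give
$$\partial_t\rho(t,u)=-g(t)\rho(t,u)+\int_0^tJ(t,v)\,[\rho(v,u)-\rho(t,u)]\,dv,\qquad\rho(u,u)=1.$$

Consider a walk on the time axis that drifts backward at unit speed. When at $a$, it jumps to $du$ at rate $J(a,u)\,du$ and is killed at rate $g(a)$. It stops on reaching $0$. The probability that the walk started at $t$ passes through $u$ solves the linear equation above, so it equals $\rho(t,u)$. In particular $\rho\le1$, and so $R\le1/m$.

Thus $\rho(t,\cdot)$ is the occupation density of the walk, and $\rho(t,\cdot)g$ is the density of the killing point. For $\ell\le t$, the probability of travelling a distance at least $\ell$ is
$$\rho(t,0)+\int_0^{t-\ell}\rho(t,u)g(u)\,du.$$
Let $M(\ell)$ be the supremum of this probability over starting points $t\le t_*$.

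For $k\ge\ell_0$, the expected number of jumps of length at least $k$ is
$$\int_0^t\rho(t,a)\int_0^{(a-k)_+}\!J(a,u)\,du\,da\le\kappa\int_0^t\rho(t,a)g(a)\int_0^{(a-k)_+}\!\rho(a,u)g(u)\,du\,da\le\kappa M(k).$$
The expected lifetime is at most $\chi(m)$, and the total jump rate is at most $\gamma^2\chi(m)$. So the drift and the shorter jumps cover an expected distance at most $\chi(m)(1+k\gamma^2\chi(m))$. Markov's inequality gives
$$M(\ell)\le\kappa M(k)+\frac{\chi(m)\,(1+k\gamma^2\chi(m))}{\ell}.$$
Iterating from $M\le1$ along a rapidly growing sequence of lengths shows that $M(\ell)\to0$, at a rate depending only on the stated parameters. Since $R\le\rho/m\le\rho g\chi(m)/m$, this gives (15). ∎

### 3.4 Local equilibrium

Consider uniformly bounded protocols $T_n$ and times $t_n\to\infty$. Call this sequence *quiet at temperature $T$* if, for every $h$, we have $T_n\to T$ uniformly on $[t_n-h,t_n]$ and $\mathcal D_n[t_n-h,t_n]\to0$. Call it *tight* if, for every $h$, the functions $R_n(t,\cdot)$ with $t\in[t_n-h,t_n]$ are uniformly bounded and satisfy (15) with a common $\omega$.

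**Lemma 5.** *(i) A quiet sequence has a subsequence along which, locally uniformly in $b\le a\le0$,*
$$\mu_n(t_n+a)\to\bar\mu,\qquad(C_n,R_n)(t_n+a,t_n+b)\to(\bar C,\bar R)(a-b),$$
*with $\bar C(\tau)=1-T\int_0^\tau\bar R$. If $T=0$, then $\bar R(\tau)=e^{-\bar\mu\tau}G(\tau)$. If $T>0$, then $r=\bar C(\infty)$ satisfies (S3), and*
$$\bar R(\tau)=\frac{\bar C(\tau)-r}{1-r}-\beta\int_0^\tau[f'(\bar C(u))-f'(r)]\,\bar R(\tau-u)\,du.\tag{16}$$

*(ii) If the sequence is also tight, then along a further subsequence $c_n(t_n)\to\bar c$ and $\int_0^{t_n}R_n(t_n,u)\,du\to\bar\chi=\int_0^\infty\bar R$. With $r=\bar C(\infty)$,*
$$\bar c=\beta'\bar\chi f'(\bar c),\qquad1-r=T\bar\chi,\qquad r=\bar c^2+\bar\chi^2f'(r).\tag{17}$$
*If $\bar c>0$, then $(\bar c,r)$ is a state and $E_n(t_n)$ tends to its energy.*

*Proof.* (i) By (12) and Arzelà–Ascoli, along a subsequence the shifted $\mu_n$ converge to a constant and the shifted $C_n$ converge. By (4), (11) and Grönwall's inequality, the shifted $R_n$ converge too. By (12), the limits satisfy $C(a,b)=1-T\int_b^aR(a,u)\,du$.

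Substituting this in (4) gives a closed, translation invariant equation for $R$. Let $\Delta(\tau)$ be the largest difference between $R$ and a translate of $R$ at lags up to $\tau$. On bounded ranges of $\tau$ we have $\Delta(\tau)\le\text{const}\cdot\int_0^\tau\Delta$. So $\Delta=0$, and the limits depend only on the lag. The formula at $T=0$ follows, since then $\bar C\equiv1$.

For $T>0$, integrating (4) gives
$$\bar R(\tau)=1-\int_0^\tau\big[\bar\mu-\beta f'(1)+\beta f'(\bar C(u))\big]\bar R(\tau-u)\,du.$$
Here $\int_0^\infty\bar R=\beta(1-r)$ is finite. Letting $\tau\to\infty$ gives $\bar\mu-\beta f'(1)+\beta f'(r)=T/(1-r)$, and (16) follows.

Since $\bar R(\tau)\ge e^{-\bar\mu\tau}>0$, the function $\bar C$ decreases through every $q\in(r,1)$. At the time when $\bar C=q$, equation (16) gives
$$0<\frac{q-r}{1-r}-\beta^2(1-q)[f'(q)-f'(r)],$$
which is (S3).

(ii) Tightness allows us to pass to the limit in (6), (8) and (10). On the diagonal, every term of the limit of (6) other than $c^2$ is independent of time. So the shifted $c_n$ converge to a constant $\bar c$, and (10) gives the first equation of (17).

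Now let the lag tend to infinity in the limit of (6). The last term converges, because all the others do. It is integrable in the lag, so its limit is zero. This gives the third equation. Finally, (8) and $T\bar R=-\bar C'$ give (2). ∎

## 4. The minima of the potential

Put $\alpha(c)=cf''(c)/f'(c)\ge1$. This function is non-decreasing, and strictly increasing unless $f$ is a monomial. Differentiation gives, with $r=1-T\chi$,
$$c\,\Psi_T'(c)=-2c^2+(\alpha(c)-1)\big[T\chi\,(1-\chi^2f''(r))+2\chi^2f'(r)\big].\tag{18}$$

**Meaning of (S1).** The condition $\partial_rV=0$ reads $c^2=r-\beta^2(1-r)^2f'(r)$. Under (S2) the right side is locally increasing in $r$, so this defines $r(c)$. Then $\Psi_T(c)$ and $-dV/dc$ are both positive multiples of $\beta(1-r(c))-\chi(c)$. Thus (S1) describes a non-degenerate minimum. Similarly, $\Psi_0$ has the sign of $-U'$.

**A bound on the overlap.** Every state satisfies
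$$c^2\le q_*r.\tag{19}$$
Indeed, put $q=c^2/r$. Cauchy–Schwarz gives $f'(c)^2\le f'(q)f'(r)$. Then (1) gives $\beta'^2(1-q)f'(q)\ge q$, so $q\le q_*$.

**Equal temperatures.** For $\beta'>\beta_D$, the pair $(q_*,q_*)$ is a state at $T=T'$. Let $\kappa_*=\chi(q_*)^2f''(q_*)$. Maximality of $q_*$ gives (S3). It also gives $\kappa_*\le1$, with strict inequality exactly when $q_*$ is a simple root. Formula (18) becomes $-(1-\kappa_*)(q_*+1-\kappa_*)$.

So this state is regular whenever $q_*$ is a simple root. Regularity is an open condition. The state therefore continues to a branch $(c_T,r_T)$ of regular states for $T$ near $T'$.

**The pure model.** Let $f=q^p/2$ and $\beta'>\beta_D$. Then $\kappa_*=(p-1)(1-q_*)<1$. Substitution in (1) shows that
$$c^2=q_*r,\qquad T=(1-r)\sqrt{f''(r)/\kappa_*},\qquad1-\tfrac2p<r<1,\tag{20}$$
is a branch through $(q_*,q_*)$, on which $\chi^2f''(r)=\kappa_*$. It covers $0<T<T_{\max}$, where the spinodal temperature $T_{\max}$ corresponds to $r=1-2/p$.

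This branch is primary. Indeed, by (1) and (19) any state has $\beta^2(1-r)^2f''(r)=(p-1)(1-c^2/r)\ge\kappa_*$. Hence its $r$, and then its $c$, is at most that of (20).

The whole branch is regular. Formula (18) equals $(1-\kappa_*)(p-2-pr)<0$. For (S3), put $z=q/r-1$, so that $z<2/(p-2)$. The ratio of the two sides of (S3) is
$$\kappa_*\,\frac{1-q}{1-r}\cdot\frac{(1+z)^{p-1}-1}{(p-1)z}\ \le\ \kappa_*\Big(1-\frac{(p-2)z}2\Big)\sum_{j\ge0}\Big(\frac{(p-2)z}2\Big)^j=\kappa_*<1.$$

## 5. Dynamics

At constant $T$, we say that the dynamics *relaxes to the state* $(c,r)$ if $c(t)\to c$, if $E(t)$ tends to the energy (2), and if $C(t,u)\to r$ as both $u$ and $t-u$ tend to infinity. The last condition excludes aging.

### 5.1 Sudden quench

Define
$$c_G=\sqrt{1-\frac{f'(1)}{f''(1)}},\qquad\beta_{SF}=\frac1{T_{SF}}=\frac{\gamma\,c_G}{f'(c_G)}.$$
For pure models $T_{SF}=T_D$. For $f=(q^3+q^4)/2$ one finds $T_{SF}\approx0.798$, the value in [6], while $T_S\approx0.762$.

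**Theorem 1.** *Let $\beta_{SF}<\beta'\le\beta_S$, and let the bath temperature be constant with*
$$0\le T<\frac{f'(1)}{\gamma}\Big(\frac{\beta'}{\beta_{SF}}-\frac{\beta_{SF}}{\beta'}\Big).\tag{21}$$
*Then there is exactly one state $(c_T,r_T)$ with overlap above $c_G$. It is the primary minimum of the potential, and the dynamics relaxes to it.*

*Proof.* We have $\gamma\chi(c_G)=\beta_{SF}/\beta'<1$, and (21) is equivalent to
$$1-c_G^2>T\chi(c_G)+f'(1)\chi(c_G)^2.$$
So $\Psi_T(c_G)>0>\Psi_T(1)$. At a zero in $(c_G,1)$, the bracket in (18) is at most $2(1-c^2)$. Since $\alpha(1)(1-c_G^2)=1$, we get
$$c\,\Psi_T'(c)\le-2\big[1-\alpha(c)(1-c^2)\big]<0.$$
The zero is therefore unique, and it satisfies (S1) and (S2).

Lemma 3 gives $c(t)>c_G$ for all $t$. Lemma 4 then applies with $\ell_0=0$ and $\kappa=\gamma^2\chi(c_G)^2$. Since $\mathcal D$ is finite, every sequence $t_n\to\infty$ is quiet and tight. By Lemma 5, each limit is a state with overlap at least $c_G$, and so it is $(c_T,r_T)$. This gives the limits of $c(t)$ and $E(t)$.

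Let $y_+$ and $y_-$ be the upper and lower limits of $C(t,u)$ as $u,t-u\to\infty$. By (15), the last term of (6) vanishes in this limit. In the double integral, the weight concentrates at bounded distance from $(t,u)$, and its total mass tends to $\chi(c_T)^2$. With $\Phi(y)=c_T^2+\chi(c_T)^2f'(y)$, this gives
$$y_+\le\Phi(y_+),\qquad y_-\ge\Phi(y_-).\tag{22}$$
Since $\Phi'<1$ on $[0,1]$ and $\Phi(r_T)=r_T$, we get $y_\pm=r_T$. ∎

### 5.2 Zero temperature

At $T=0$ the threshold in Theorem 1 is sharp. The quantity $\mu-2\gamma$ below is the lower edge of the bulk spectrum of the Hessian [6].

**Theorem 2.** *Let $T\equiv0$ and $0<\beta'\le\beta_S$.*

*(i) Suppose $\beta'>\beta_{SF}$, and let $c_0$ be the primary minimum of $U$. Then $\mu(t)\to1/\chi(c_0)+\gamma^2\chi(c_0)>2\gamma$. For every $\varepsilon>0$ there is $t_0$ such that, with probability tending to one as $N\to\infty$,*
$$\sup_{t\ge t_0}\Big|\frac{\sigma(t)\cdot\sigma(0)}N-c_0\Big|\le\varepsilon,\qquad\sup_{t\ge t_0}\Big|\frac{H(\sigma(t))}N-U(c_0)\Big|\le\varepsilon.$$

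*(ii) If $\beta'\le\beta_{SF}$, then $\liminf_{t\to\infty}\mu(t)=2\gamma$ and $\frac1t\int_0^t|\mu-2\gamma|\to0$.*

*(iii) If $U$ has a critical point $m\in(0,1)$, then $c(t)>m$ for all $t$. If $f$ is not a monomial, such a point exists for all $\beta'$ near $\beta_{SF}$.*

Part (i) allows $t\to\infty$ to be taken before $N\to\infty$, so $U(c_0)$ is the energy of the inherent structure. For the $3+4$ model, (ii) and (iii) give an interval of temperatures in which the flow is marginal and yet has permanent memory.

*Proof.* By Lemma 5(i), every limit along $t_n\to\infty$ has $\bar R(\tau)=e^{-\bar\mu\tau}G(\tau)$. Equation (7) gives $f'(1)\int_0^\infty\bar R\le\bar\mu$, so $\bar R$ is integrable and $\bar\mu\ge2\gamma$. Thus $\liminf\mu\ge2\gamma$. Moreover $\bar\chi=\int\bar R$ is the Stieltjes transform of $\varsigma$ at $\bar\mu$. Hence
$$\bar\mu=1/\bar\chi+\gamma^2\bar\chi,\qquad\text{and }\ \gamma\bar\chi<1\ \text{ exactly when }\ \bar\mu>2\gamma.\tag{23}$$

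(i) The limit of $\mu$ follows from (23) and the proof of Theorem 1, and $E(t)\to U(c_0)$.

On the sphere, $\mathbb E(H_0(\sigma)-H_0(\sigma'))^2\le f'(1)|\sigma-\sigma'|^2$. By the Sudakov–Fernique inequality, the expected minimum of $H_0/N$ on $\{\sigma\cdot x=Nc\}$ is at least $-\sqrt{f'(1)(1-c^2)}$. Apply Gaussian concentration on a finite net of values of $c$. For each $\delta>0$, outside an exponentially small event,
$$H(\sigma)/N\ge U(\sigma\cdot x/N)-\delta\qquad\text{for all }\sigma\text{ on the sphere}.$$
Take $\varepsilon$ small, and choose $\delta<\varepsilon$ with $U(c_0\pm\varepsilon)>U(c_0)+2\delta$. At a large fixed time $t_0$, with high probability, the overlap is within $\varepsilon$ of $c_0$ and the energy is below $U(c_0)+\delta$. The energy never increases, so the overlap can never reach $c_0\pm\varepsilon$. Both bounds follow.

(ii) Suppose $\limsup\frac1t\int_0^t(\mu-2\gamma)>\varepsilon>0$. Then $\int_0^t(\mu-2\gamma-\varepsilon)$ attains its running maximum at some times $t_n\to\infty$. At these times
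$$\int_u^{t_n}(\mu-2\gamma)\ge\varepsilon(t_n-u)\qquad\text{for all }u\le t_n.$$
By (11) the sequence is tight, and its limit has $\bar\mu\ge2\gamma+\varepsilon$. By (17) and (23), $1-\bar c^2=f'(1)\bar\chi^2<f'(1)/\gamma^2$. So $\bar c$ is a zero of $\Psi_0$ in $(c_G,1)$.

Zeros of $\Psi_0$ solve $F(c)=f'(1)/\beta'^2$, where $F(c)=(1-c^2)f'(c)^2/c^2$. On $(c_G,1)$ we have $cF'/F=2\alpha(c)-2/(1-c^2)<0$. Also $F(c_G)=f'(1)/\beta_{SF}^2$. Hence $\beta'>\beta_{SF}$, a contradiction. Together with $\liminf\mu\ge2\gamma$, this proves (ii).

(iii) The first claim is Lemma 3. At $\beta'=\beta_{SF}$, the point $c_G$ is a zero of $\Psi_0$ with $c_G\Psi_0'(c_G)=-2[1-\alpha(c_G)/\alpha(1)]$. This is non-zero unless $f$ is a monomial, so the zero persists for nearby $\beta'$. ∎

### 5.3 Slow heating and cooling

**Theorem 3.** *Let $\beta_D<\beta'\le\beta_S$, and let $\mathcal J\subset(0,\infty)$ be a compact interval containing $T'$. Let $(c_T,r_T)_{T\in\mathcal J}$ be a continuous branch of regular states with $c_{T'}=r_{T'}=q_*$. Write $\chi_T=\chi(c_T)$, and let $e_T$ be the energy (2).*

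*(i) Let $\theta:[0,1]\to\mathcal J$ be Lipschitz with $\theta(0)=T'$, and use the protocol $\theta(t/L)$. Fix $0<\lambda'<\lambda\le1$, and put $T=\theta(\lambda)$, $S=\theta(\lambda')$. As $L\to\infty$,*
$$c(\lambda L)\to c_T,\qquad E(\lambda L)\to e_T,\qquad\lim_{\tau\to\infty}\lim_{L\to\infty}C(\lambda L,\lambda L-\tau)=r_T.$$
*Moreover $C(\lambda L,\lambda'L)$ tends to the smallest positive solution of $y=c_Tc_S+\chi_T\chi_Sf'(y)$.*

*(ii) For constant $T\in\mathcal J$ close enough to $T'$, the dynamics relaxes to $(c_T,r_T)$.*

When $S=T$, the last limit in (i) is $r_T$. So after a temperature cycle the system is back in the same state. By (20), in the pure model the theorem applies to every compact interval $\mathcal J\subset(0,T_{\max})$ containing $T'$.

*Proof.* **Step 1: the equilibrium solution** (see also [8, 9]). For $T\equiv T'$ the process is stationary and $\mathcal D=0$. So $C(t,u)=c(t-u)$ and $R(t,u)=-\beta'\dot c(t-u)$, and (16) holds with $r=c(\infty)$. Since $c$ decreases, (10) gives $c>\beta'^2(1-c)f'(c)$ at all times. Thus $c(t)>q_*$. Letting $t\to\infty$ in (10) then gives $c(\infty)=q_*$.

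**Step 2: constants.** Put $y(T,S)=\sqrt{r_Tr_S}+\delta$. Choose $0<\delta<\min c_T$ so small that $c_T$ is the only zero of $\Psi_T$ within distance $\delta$ of $c_T$, and
$$\kappa:=\max_{T,S\in\mathcal J}\ \chi(c_T-\delta)\,\chi(c_S-\delta)\,f''(y(T,S))<1.$$
This is possible by (S1), (S2) and the inequality $f''(\sqrt{r_Tr_S})^2\le f''(r_T)f''(r_S)$.

Next choose $\ell>0$ with the following property: for every $T\in\mathcal J$, a solution of (16) that decreases to $r=r_T$ has $\bar C(\ell)\le r_T+\delta/2$. To see that $\ell$ exists, note that such solutions have $0\le\bar R\le1$ and are locally equi-Lipschitz. If there were no such $\ell$, a limit of them would solve (16) for some $T$ and $r=r_T$, and would decrease to some $q\in(r_T,1)$. Letting $\tau\to\infty$ in (16) would give equality in (S3) at $q$, which is excluded.

**Step 3: small dissipation confines the dynamics.** We claim that there is $\varepsilon>0$ with the following property. Suppose a protocol with values in $\mathcal J$ has $|T(0)-T'|\le\varepsilon$ and $|\dot T|\le\varepsilon$, and that $\mathcal D$ has mass at most $\varepsilon$. Then at all times
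$$\begin{aligned}&c(t)>c_{T(t)}-\delta,\\&c(t)<c_{T(t)}+\delta&&\text{if }t\ge\ell,\\&C(t,u)<y(T(t),T(u))&&\text{if }t-u\ge\ell.\end{aligned}\tag{24}$$

If not, take counterexamples with $\varepsilon_n\to0$, and let $t_n$ be the first time at which (24) fails. We pass to subsequences freely. On bounded intervals the solutions converge to the equilibrium one, which satisfies (24) with margin $\delta/2$. Hence $t_n\to\infty$.

The non-strict form of (24) holds on $[0,t_n]$, so Lemma 4 applies there, uniformly in $n$. Every sequence $u_n\le t_n$ that tends to infinity is therefore quiet and tight. By Lemma 5 and the choice of $\delta$, its limit is the state of the branch at the limiting temperature.

Let $T=\lim T_n(t_n)$. Since $c_n(t_n)\to c_T$, it is the third inequality that fails, say at $(t_n,u_n)$. By Lemma 5 and the choice of $\ell$, we must have $t_n-u_n\to\infty$. Put $S=\lim T_n(u_n)$ and $y=y(T,S)$.

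Evaluate (6) at $(t_n,u_n)$. By (15), the last term vanishes, and the double integral concentrates at bounded distance from $(t_n,u_n)$. There (24) gives $C\le y+o(1)$. Thus
$$y\le c_T\,\hat c+\chi_T\,\hat\chi\,f'(y),\qquad\hat c=\lim c_n(u_n),\quad\hat\chi=\lim\int_0^{u_n}R_n(u_n,v)\,dv.$$

If $u_n\to\infty$, then $(\hat c,\hat\chi)=(c_S,\chi_S)$. If $u_n$ is bounded, then $S=T'$, and Step 1 gives $\hat c\ge q_*$ and $\hat\chi=\beta'(1-\hat c)$. In that case the right side is affine in $\hat c$, with slope $\beta'\chi_T[f'(c_T)-f'(y)]$. This slope is negative by (19), so we may replace $\hat c$ by $q_*$. In both cases
$$y\le c_Tc_S+\chi_T\chi_Sf'(y).\tag{25}$$

Put $y_0=\sqrt{r_Tr_S}$. Two applications of Cauchy–Schwarz, together with (1), give
$$c_Tc_S+\chi_T\chi_Sf'(y_0)\le c_Tc_S+\sqrt{(r_T-c_T^2)(r_S-c_S^2)}\le y_0.$$
So the right side of (25) is at most $y_0+\kappa\delta<y$. This contradiction proves the claim.

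Call a protocol *admissible* if it satisfies the hypotheses of this step. By (24) and Lemmas 4 and 5, along admissible protocols every quiet sequence is tight and converges to the state of the branch.

**Step 4: proof of (ii).** By Lemma 2, a constant $T$ close to $T'$ is admissible. Since $\mathcal D$ is finite, every sequence $t_n\to\infty$ is quiet. This gives the limits of $c$ and $E$. Inequalities (22) hold as before. Now $y_+\le r_T+\delta$ by (24), and $\Phi'\le\kappa$ on $[0,r_T+\delta]$. So $y_\pm=r_T$.

**Step 5: slow protocols dissipate little.** For $s\in[0,1]$, consider the following cycle on $[0,2L]$. It follows $\theta(t/L)$ until time $sL$, retraces its path until time $2sL$, and then stays at $T'$. Let
$$W_L(s)=\int_0^{2L}\dot\beta(t)E(t)\,dt.$$
By Proposition 1, $W_L$ is continuous in $s$, and $W_L(0)=0$. By (13), the mass of $\mathcal D$ is at most $T_+W_L(s)$, where $T_+=\max\mathcal J$. So for large $L$ the cycle is admissible whenever $W_L(s)\le\varepsilon/T_+$.

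Fix $\eta>0$. By the last statement of Step 3, there is $h$ such that every admissible cycle with $L\ge h$ satisfies
$$|E(t)-e_{T(t)}|\le\eta\qquad\text{whenever }t\ge h\text{ and }\mathcal D[t-h,t]\le1/h.$$
By Fubini's theorem and Markov's inequality, the remaining times have measure at most $h+\varepsilon h^2$.

We have $|\dot\beta|\le K/L$, where $K$ now depends also on $\theta$ and $\mathcal J$. Moreover $\int\dot\beta\,e_{T(t)}\,dt=0$ over a cycle. Therefore
$$W_L(s)\le\frac\varepsilon{T_+}\quad\Longrightarrow\quad W_L(s)\le K\Big(\eta+\frac{h+\varepsilon h^2}L\Big).$$
For small $\eta$ and large $L$, the second bound is strictly smaller than the first. By continuity in $s$, it then holds for every $s$. Since $\eta$ is arbitrary, $W_L(1)\to0$.

**Step 6: proof of (i).** The first half of the cycle with $s=1$ is the given protocol. By Step 5, this cycle is admissible and its total dissipation tends to zero. So every sequence of times tending to infinity is quiet. This gives the first three limits in (i); the inner limit in the third exists because the solution of (16) is unique.

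Finally, let $y_\pm$ be the extreme limit points of $C(t,u)$ as $L\to\infty$ with $t/L\to\lambda$ and $u/L\to\lambda'$. The argument for (22) applies with $\Phi(y)=c_Tc_S+\chi_T\chi_Sf'(y)$. By (24), $y_\pm$ lie in $[0,y(T,S)]$, and $\Phi$ is a contraction of this interval. So both equal its fixed point. ∎

### 5.4 A minimum that is not reached

By Lemma 5(i), a state to which the dynamics relaxes at $T>0$ must satisfy (S3). This condition is not implied by the other two.

**Proposition 6.** *There are a mixture $f$, a value $\beta'\le\beta_S$ and a constant $T>0$ for which the primary state satisfies (S1) and (S2), but the dynamics does not relax to it.*

*Proof.* Let $f_0=q^3/2$, and take $\beta'$ strictly between its thresholds $\beta_D$ and $\beta_S$. Take $\beta>\beta'$, and choose $A$ with $\beta'^2A<\mathrm e<\beta^2A$. Consider $f=f_0+Aq^k$ for large $k$.

The condition $\beta'\le\beta_S(f)$ holds. Indeed, $Aq^k/f_0(q)\to0$ uniformly away from $q=1$, and near $q=1$ the logarithm dominates.

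Next, $\sup_q\beta'^2Ak(1-q)q^{k-2}\to\beta'^2A/\mathrm e<1$. So $q_*$ stays bounded away from $1$. By (19) and (1), the coordinates $c$ and $r$ of every state stay bounded away from $1$ as well, and $T\chi(c)\le1$ keeps $c$ away from $0$. In this region $\Psi_T$ converges in $C^1$ to the corresponding function for $f_0$. Hence the primary state converges to the regular state (20), and it satisfies (S1) and (S2).

At $q=1-1/k$, however, the ratio of the two sides of (S3) tends to $\beta^2A/\mathrm e>1$. So (S3) fails. ∎

This mixture lies outside the class mainly considered in [1], in which $f'''/(f'')^{3/2}$ is decreasing.

## 6. Conclusions

For finite spherical mixtures prepared at $T'\ge T_S$, we have established the dynamical meaning of the two-temperature potential in two settings. After a quench to zero temperature, the flow reaches the primary minimum whenever that minimum is replicon stable, and otherwise it is marginal in time average. Under slow changes of a positive temperature, the initial state is followed reversibly along its whole regular branch. A spinodal, a Gardner instability and a dynamical transition inside the state are the three ways in which such a branch can lose regularity.

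For sudden jumps to positive temperature our results are partial. They cover the region (21) and small jumps, and they do not include the parameters simulated in [1]. Proposition 6 shows that any general statement must assume (S3). We do not know whether a regular primary state attracts the dynamics after every sudden jump. For mixed models we have also not determined which marginal states the zero-temperature flow selects when $T'\ge T_{SF}$.
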